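# Efficiently Learning Intersections of Two Halfspaces Takes Linearly Many Examples under Log-Concavity and Quadratically Many under Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baum's algorithm learns an intersection of two origin-centered halfspaces in $\mathbb R^n$ in polynomial time when the distribution is symmetric. Klivans, Long and Tang showed that it also does so when the distribution is log-concave with mean zero. In both cases the analysis calls for about $n^3$ examples, although the VC dimension is $O(n)$. We ask how many examples a polynomial-time learner needs, and find that the two cases have different answers.

For mean zero log-concave distributions, we give a proper learner that uses $\tilde O(n/\varepsilon)$ examples, which is optimal up to a logarithm. For symmetric distributions, we give a learner that uses $\tilde O(n^2/\varepsilon)$ examples. The exponent 2 cannot be lowered under a standard conjecture about mixtures of two Gaussians, and we prove the corresponding statistical query lower bound unconditionally.

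## 1 Introduction

For $w\in\mathbb R^n$, let $H_w=\{x: w\cdot x\ge0\}$ be the *origin-centered halfspace* with normal $w$. Linear programming learns one halfspace to error $\varepsilon$ from $\tilde O(n/\varepsilon)$ examples, and unlimited computation would not do much better.

The same number of examples determines an intersection $C=H_u\cap H_v$, but the known algorithms for arbitrary distributions take time exponential in roughly $\sqrt n$ [2]. Baum [4] found a polynomial-time algorithm for *symmetric* distributions, those under which $x$ and $-x$ have the same law. Klivans, Long and Tang [17] proved that a mean zero log-concave distribution gives comparable probabilities to $R$ and $-R$ whenever $R$ is an intersection of three origin-centered halfspaces. They deduced that Baum's algorithm works for these distributions too.

Later work has widened the setting. Balcan and Zhang [3] carried the analysis over to $s$-concave distributions. Vempala [23] learned $k$ halfspaces through the mean of a log-concave distribution with $(nk/\varepsilon)^{O(k)}$ time and examples. Diakonikolas, Kane and Ma [10] removed the centering and allowed noise, in time quasi-polynomial in $1/\varepsilon$. Diakonikolas et al. [13] treated factorizable distributions with a margin. To our knowledge, the number of examples needed for efficient learning has not been determined in either of the two original settings.

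### 1.1 The Number of Examples

Baum's algorithm fits a quadratic threshold function to $\tilde O(n^2/\varepsilon)$ examples. Before that, it learns a halfspace accurately enough to keep all of those examples out of $-C$, which costs another factor of $n$. For constant confidence, the bound in [17] is $\tilde O(n^3/\varepsilon^2)$. (The maximum in the definition of $m_2$ there must be read as a minimum, as its proof requires.)

That analysis treats log-concavity as an approximate form of symmetry. We show that log-concavity is worth a factor of $n$ more.

- For mean zero log-concave distributions, $O(\frac n\varepsilon\log\frac1\varepsilon)$ examples suffice in polynomial time, and the hypothesis is an intersection of two halfspaces (Theorem 2). Even a single halfspace requires $\Omega(n/\varepsilon)$ examples [18].
- For symmetric distributions, $\tilde O(n^2/\varepsilon)$ examples suffice in polynomial time, with no margin assumption (Theorem 3).
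- For symmetric distributions, $n^{2-\theta}/\varepsilon$ examples do not suffice in polynomial time for any constant $\theta>0$ (Theorem 4). This statement is conditional on Assumption 1 below. Its analogue for statistical queries, at constant $\varepsilon$, is unconditional.

### 1.2 Our approach: Making More Use of the Positive Examples

Baum's first step finds one halfspace containing the positive examples. In the log-concave case we keep the whole cone of such halfspaces, as Vempala does [23]. We show that this cone has sharp corners near $u$ and $v$, so linear programming locates both once the plane of $u$ and $v$ is known roughly. Under spherical distributions, the plane can be found from the first two moments of the positive examples [6, 24]. We use the moments of only those positive examples that lie nearest to Baum's hyperplane, and prove that this works for every mean zero log-concave density.

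In the symmetric case we let some examples from $-C$ through. They are hidden among the negative examples and mislead the quadratic fit. However, their reflections occur just as often and are visible, as positive examples on the wrong side of Baum's hyperplane. Giving these the label $3$ cancels the damage in expectation.

What remains is a noisy halfspace problem in $O(n^2)$ dimensions. The published algorithms that we know for such problems, such as [5, 12], use too many examples, so we prove the constant-accuracy statement that we need. Its ingredients are Forster transforms [12], the exponential mechanism [21], the use of privacy to reuse a sample [14], and a separate privacy budget for each example [15]. Freund's boosting by majority [16] then gives the dependence on $\varepsilon$.

For the lower bound, we hide the two bounding hyperplanes inside two thin Gaussian "pancakes." Such distributions come from [11], and Tiegel [22] used them to prove $n^{\Omega(k)}$ lower bounds for $k$ halfspaces. To get the exact exponent for two halfspaces, we generate the labels ourselves by slightly dilating unlabeled points.

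## 2 Preliminaries

The target is $C=H_u\cap H_v$, where $u,v$ are unit vectors and $n\ge4$. The label $c(x)$ is $1$ on $C$ and $-1$ elsewhere. The symbols $O,\Omega,\Theta$ hide absolute constants, and $\varepsilon,\delta\le1/2$.

In Section 3, as in [17], examples are real vectors, and we count linear programs and eigenvector computations as polynomial-time steps. In Sections 4 and 5, examples have rational coordinates of bounded bit length. Running times are polynomial in that length, and sample sizes do not depend on it.

### 2.1 VC theory and confidence

**Theorem 1 ([7]).** *Let $\mathcal R$ be a class of sets of VC dimension $d$. With probability at least $1-\delta$, a sample of size*
$$M(\varepsilon,\delta,d)=O\Big(\frac d\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac1\delta\Big)$$
*meets every set in $\mathcal R$ whose probability exceeds $\varepsilon$.*

It is enough for a learner to produce, with probability $1/2$, a list of $O(1)$ hypotheses of which one has error at most $\varepsilon/2$. We then run it $O(\log\frac1\delta)$ times and select the best hypothesis on $O(\frac1\varepsilon\log\frac1\delta)$ fresh examples. By Chernoff bounds, the result has error at most $\varepsilon$ with probability $1-\delta$.

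### 2.2 Log-concave densities

Log-concavity is preserved by linear maps and by conditioning on convex sets. A nonnegative log-concave variable satisfies $\mathbb E X^2\le2(\mathbb EX)^2$. We call a distribution *nearly isotropic* if it has mean zero and covariance between $I/2$ and $2I$.

**Lemma 1 ([1]).** *Fix a constant $r>0$, and let $x$ be log-concave with $\|\mathbb Exx^T\|=O(1)$. With probability $0.99$, the empirical mean and second moment matrix of $O(n)$ samples are within $r$ of the true ones, in Euclidean and operator norm respectively.*

The isotropic case is in [1], and the general case follows by an affine change of variables. In particular, $O(n)$ examples yield a linear map that makes a mean zero log-concave distribution nearly isotropic.

The next lemma extends the argument of [17, Lemma 6] from cones to convex sets.

**Lemma 2.** *Let the distribution be log-concave and nearly isotropic. Let $R$ be a convex set containing $0$, membership in which depends only on the projection $x_E$ onto a four-dimensional subspace $E$. Let $|R|$ be the volume of the part of $R\cap E$ inside the unit ball. Then $\Pr(R)=\Theta(|R|)$ and $\mathbb E[\|x_E\|^2\mathbf 1_R]=O(|R|)$.*

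*Proof.* The density of $x_E$ is $\Omega(1)$ on a ball of constant radius about $0$, and is $O(e^{-\Omega(\|y\|)})$ at every point $y$; see [19] and [17, Lemmas 4 and 5]. Since $R$ is convex and contains $0$, the ratio $\mathrm{vol}(R\cap E\cap B(0,r))/r^4$ is nonincreasing in $r$. This gives the lower bound. Summing over the shells $j-1\le\|y\|\le j$ bounds both quantities by $O(\sum_j e^{-\Omega(j)}j^6|R|)=O(|R|)$. □

It follows that $\Pr(H_w\setminus H_{w'})$ is within a constant factor of the angle between $w$ and $w'$.

### 2.3 Forster transforms

**Lemma 3 (from [12]).** *Given nonzero $x_1,\dots,x_m\in\mathbb Q^N$ and a nonempty $S\subseteq\{1,\dots,m\}$, one can compute in polynomial time weights $a_i\ge0$, supported on $S$ and not all zero, with the following property. The orthogonal projection $\Pi$ of $\mathbb R^m$ onto $\{(a_i\,w\cdot x_i)_i:w\in\mathbb R^N\}$ satisfies $\Pi_{ii}\le4N/|S|$ for all $i$.*

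*Proof.* Rescale the points so that they are distinct and integral. Theorem 1.4 of [12] finds a subspace $V$ of some dimension $d\ge1$ and an invertible map $A:V\to V$ such that $S'=\{i\in S:x_i\in V\}$ has size at least $d|S|/N$ and
$$\sum_{i\in S'}\frac{(Ax_i)(Ax_i)^T}{\|Ax_i\|^2}\succeq\frac{|S'|}{2d}I_V.$$
Choose rational $a_i$ with $1\le a_i^2\|Ax_i\|^2\le2$ on $S'$, and put $a_i=0$ elsewhere. With $G=\sum_{i\in S'} a_i^2(Ax_i)(Ax_i)^T$, we have $\Pi_{ii}=a_i^2(Ax_i)^TG^{-1}Ax_i\le4d/|S'|$ for $i\in S'$. □

## 3 Log-Concave Distributions

Let $\varepsilon'$ be a small constant multiple of $\varepsilon$, and let $k$ be a large constant multiple of $n$. The algorithm has five steps.

1. Use $O(n)$ examples to make the distribution nearly isotropic.
2. Draw $M(\varepsilon',0.01,n)$ examples. Let $K$ be the cone of all $w$ such that $H_w$ contains the positive ones. Find a unit vector $a\in K$.
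3. Draw $\lceil k/(4\varepsilon')\rceil$ examples. If at most $k$ are positive, go to step 5. Otherwise, take the $k$ positive examples with the smallest values of $a\cdot x$ and project them onto $a^\perp$. Let $b'$ be the unit vector along their mean. Let $b''$ be the unit vector in $a^\perp$ along which their second moment is least.
4. For each $b\in\{b',b''\}$ and each side of the square $[-1,1]^2$, consider the points $(w\cdot a,w\cdot b)$ with $w\in K$ that lie on that side. They form a segment, possibly empty. Use linear programming to find a $w\in K$ for each endpoint.
5. List all hypotheses $H_w\cap H_{w'}$, where $w,w'$ range over $\pm a$ and the vectors from step 4.

**Outline of proof.** Lemma 4 shows that $K$ stays close to the cone spanned by $u$ and $v$, and narrows sharply near each of them. Lemma 5 shows that, for one choice of $b$, the plane of $a$ and $b$ projects onto the plane of $u$ and $v$ with bounded distortion. The shadow of $K$ on such a plane is a wedge whose edges come from vectors close to $u$ and $v$. Step 4 finds those edges.

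We assume that steps 1 and 2 succeed, and work in the new coordinates. Thus $u,v\in K$, and by Theorem 1,
$$\Pr(C\cap\{w\cdot x\le0\})\le\varepsilon'\quad\text{for all nonzero }w\in K.\tag{1}$$

Let $\rho$ be the sine of the angle between $u$ and $v$, and suppose for now that $\rho>0$. Let $P$ be their span. Subscripts $P$ and $\perp$ denote projections onto $P$ and $P^\perp$. Let $e_1\perp u$ and $e_2\perp v$ be the unit vectors along the edges of $C\cap P$. They span a parallelogram of area $\rho$. For an example $x$, write $x=x_1e_1+x_2e_2+x_\perp$. For a normal vector $w$, write $w_i=w\cdot e_i$. Then
$$C=\{x_1,x_2\ge0\},\qquad w\cdot x=w_1x_1+w_2x_2+w_\perp\cdot x,\qquad w=\frac{w_2u+w_1v}{\rho}+w_\perp.$$

**Lemma 4.** *Suppose that $w\ne0$, $w_1\le w_2$, $s\ge0$, and $\Pr(C\cap\{w\cdot x\le s\})\le\zeta\rho$, where $\zeta$ is below a small constant. Put $t=\max\{s,\|w_\perp\|,-w_1\}$. Then $w_2>t$ and*
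$$t^2=O(\zeta)\,w_2\max\{t,w_1\}.$$
*In particular, $t=O(\sqrt\zeta)\,w_2$.*

*Proof.* The case $t=0$ is immediate, so let $t>0$. Choose orthonormal $e_3,e_4\in P^\perp$ with $w_\perp=-\|w_\perp\|e_3$. The points $\sum x_ie_i$ with $0\le x_i\le1/4$ lie in $C$ and in the unit ball. Hence, by Lemma 2, the set
$$\{(x_1,x_2,x_3)\in[0,\tfrac14]^3:\ w_1x_1+w_2x_2\le s+\|w_\perp\|x_3\}$$
has volume $O(\zeta)$.

Put $\ell_i=t/(32\max\{t,w_i\})$. If $w_1>0$, the set contains $[0,\ell_1]\times[0,\ell_2]\times[\frac18,\frac14]$. If $w_1\le0$, it contains $[\frac18,\frac14]\times[0,\ell_2]\times[\frac18,\frac14]$. In both cases,
$$t^2=O(\zeta)\max\{t,w_1\}\max\{t,w_2\}.$$
For small $\zeta$ this rules out $w_2\le t$, and the claims follow. □

From now on, let $\zeta=8\varepsilon'/\rho$.

**Lemma 5.** *Suppose that $\zeta$ is below a small constant. With probability $0.9$, there is a $b\in\{b',b''\}$ such that every unit vector in $P$ is the projection of a vector of length $O(1)$ in $\mathrm{span}(a,b)$.*

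*Proof.* By Lemma 2, $\Pr(C)=\Omega(\rho)$, so $\Pr(C)\ge16\varepsilon'$. Let $s$ be the $(k+1)$st smallest value of $a\cdot x$ among the positive examples of step 3, and let $T=C\cap\{a\cdot x\le s\}$. By Chernoff bounds, with probability $0.99$ this value exists and $2\varepsilon'\le\Pr(T)\le8\varepsilon'$. Then $s>0$ by (1), so $0\in T$. Given $s$, the $k$ selected examples are independent draws from the distribution conditioned on $T$, which is log-concave. We write $\mathbb E_T$ and $\|\cdot\|_T$ for its expectation and $L^2$ norm.

We first show that, for some constant $0<c_0\le1$ and all unit vectors $f$,
$$\|f\cdot x\|_T=O(1),\qquad\text{and}\qquad\|f\cdot x\|_T\ge c_0\ \text{ if }f\in P^\perp.\tag{2}$$
Take a four-dimensional $E$ containing $u,v,a,f$. The upper bound follows from Lemma 2. If $f\in P^\perp$, then $T$ contains $0$ and one of $\pm f$. So the part of $T\cap E$ in the unit ball has width at least $1$ in the direction $f$. Forming cones over a section orthogonal to $f$ shows that each such section has three-dimensional volume at most $4|T|$. Therefore $|T\cap\{|f\cdot x|\le\gamma\}|\le8\gamma|T|$ for every $\gamma>0$. Applying Lemma 2 to both sets gives $\Pr(|f\cdot x|\le\gamma\mid T)=O(\gamma)$, which proves (2).

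Without loss of generality $a_1\le a_2$. Apply Lemma 4 to $a$ and $s$. It gives $t=O(\sqrt\zeta)a_2$, and $0<a_2\le1$. On $T$,
$$0\le a_2x_2\le t(1+x_1)+|a_\perp\cdot x|,\qquad 0\le x_1\le|e_1\cdot x|+x_2,$$
$$-tx_1-|a_\perp\cdot x|\le a\cdot x\le t.$$
By (2), the first line gives $\|x_2\|_T=O(\sqrt\zeta)(1+\|x_1\|_T)$ and $\|x_1\|_T\le O(1)+\|x_2\|_T$. Hence $\|x_1\|_T=O(1)$, and
$$\|x_2\|_T,\quad\|a\cdot x\|_T,\quad\|a_\perp\|\quad\text{are all }O(\sqrt\zeta).\tag{3}$$

Let $e$ be a unit vector in $P$ orthogonal to $a$, and let $r=c_0/8$. By Lemma 1, we may assume that the first two empirical moments of the selected examples are accurate to within $r^2$. We claim that $|b\cdot e|=\Omega(1)$ for one choice of $b$.

Suppose that $\mathbb E_Tx_1\ge r$, and let $\mu=\mathbb E_Tx$. By (2) and (3), we have $\|\mu\|=O(1)$, $\|\mu_P\|\ge r-O(\sqrt\zeta)$ and $|a_P\cdot\mu_P|=O(\sqrt\zeta)$. So $|e\cdot\mu|\ge r/2$. Projection onto $a^\perp$ preserves the component along $e$, and thus $|b'\cdot e|=\Omega(1)$.

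Suppose instead that $\mathbb E_Tx_1<r$. Since $x_1$ is nonnegative and log-concave on $T$, we have $\|x_1\|_T\le\sqrt2\,r$. By (3), $\|f\cdot x\|_T\le\sqrt3\,r$ for all $f\in P$ with $\|f\|\le1$. Comparing $b''$ with $e$ gives $\|b''\cdot x\|_T^2\le5r^2$. Now (2) yields
$$c_0\|b''_\perp\|\le\|b''\cdot x\|_T+\|b''_P\cdot x\|_T\le4r,$$
so $\|b''_\perp\|\le1/2$. Also $|a_P\cdot b''|=|a_\perp\cdot b''|=O(\sqrt\zeta)$. Hence $|b''\cdot e|\ge1/2$, and the claim is proved.

In the orthonormal bases $(a,b)$ and $(a_P/\|a_P\|,e)$, the projection from $\mathrm{span}(a,b)$ to $P$ is triangular, with diagonal entries $\|a_P\|$ and $b\cdot e$. Its norm is at most $1$ and its determinant is $\Omega(1)$ in absolute value. So its inverse has norm $O(1)$. □

**Theorem 2.** *Under any mean zero log-concave distribution, intersections of two origin-centered halfspaces are properly PAC learnable in polynomial time from $O(\frac n\varepsilon\log\frac1\varepsilon\log\frac1\delta)$ examples.*

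*Proof.* By Section 2.1, it suffices to show that, with probability $1/2$, some listed hypothesis has error $O(\varepsilon')$.

Suppose first that $\zeta$ is below a sufficiently small constant, and take $b$ from Lemma 5. Choose $f_1,f_2\in\mathrm{span}(a,b)$ that project to $e_1,e_2$ and have length at most $L$, where $1\le L=O(1)$. Then $|w\cdot f_i-w_i|\le L\|w_\perp\|$ for every $w$.

By (1), Lemma 4 applies with $s=0$ to every nonzero $w\in K$, after exchanging the indices if necessary. It gives $w\cdot(f_1+f_2)>0$. So the image of $K$ under $w\mapsto(w\cdot f_1,w\cdot f_2)$ is a pointed polyhedral cone in the plane. This cone contains $(0,\rho)$ and $(\rho,0)$, the images of $u$ and $v$. One of its edges therefore satisfies $w\cdot f_1\le0$, and the other satisfies $w\cdot f_2\le0$. In the coordinates $(w\cdot a,w\cdot b)$, each edge meets the boundary of the square at an endpoint of one of the segments in step 4. So the algorithm finds a nonzero $w\in K$ with $w\cdot f_1\le0$.

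For this vector, $w_1\le L\|w_\perp\|$. By Lemma 4, $w_1$ cannot be the larger of $w_1,w_2$. Hence $|w_1|\le Lt$ and $t^2=O(\zeta)w_2Lt$, so both $|w_1|$ and $\|w_\perp\|$ are $O(\zeta)w_2$. The component of $w$ orthogonal to $u$ is $w_1e_1+w_\perp$, while $w\cdot u\ge(w_2-|w_1|)/\rho$. The angle between $w$ and $u$ is thus $O(\zeta\rho)=O(\varepsilon')$. In the same way, the other edge gives a vector $w'$ at angle $O(\varepsilon')$ from $v$. By Lemma 2, $H_w\cap H_{w'}$ has error $O(\varepsilon')$.

In the remaining case $\rho=O(\varepsilon')$, so $u$ is at angle $O(\varepsilon')$ from $-v$ or from $v$. If it is close to $-v$, then $\Pr(C)=O(\varepsilon')$ and $H_a\cap H_{-a}$ is accurate. If it is close to $v$, then (1) gives $\Pr(H_u\setminus H_a)=O(\varepsilon')$. So $a$ is at angle $O(\varepsilon')$ from $u$, and $H_a$ is accurate. □

## 4 Symmetric Distributions

Let $\psi(x)=(1,(x_ix_j)_{i\le j})\in\mathbb R^N$, where $N=O(n^2)$. Note that $\psi(x)=\psi(x')$ only if $x'=\pm x$. The algorithm calls a weak learner, described below, that takes $m-1$ examples for some $m=O(N\log^2N)$.

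1. Put $k=\lceil8\ln(8/\varepsilon)\rceil$ and $\varepsilon'=\varepsilon/(32k)$. Let $\phi_\ell(j)=\Pr(j+\xi_{\ell+1}+\dots+\xi_k\le0)$, where the $\xi_i$ are independent signs, each equal to $1$ with probability $3/4$.
2. Draw $M(\varepsilon'/2,\varepsilon'/2,O(n))$ examples. Find a vector $a$ such that $a\cdot x\ge0$ for all positive examples, with strict inequality wherever that is possible. (Add up the solutions of one linear program per example.) Let $H=\{x:a\cdot x>0\}$, and let $Z$ be the span of the positive examples with $a\cdot x=0$.
3. For $\ell=1,\dots,k$, put
$$J_{\ell-1}(x)=c(x)\sum_{i<\ell}g_i(\psi(x)),\qquad W_\ell=\phi_\ell(J_{\ell-1}-1)-\phi_\ell(J_{\ell-1}+1)\in[0,1].$$
Draw $\lceil2m/\varepsilon'\rceil$ examples and filter them:
   - if $x\in H$, keep $(\psi(x),c(x))$ with probability $W_\ell(x)$;
   - if $x\in-H$ and $c(x)=1$, keep $(\psi(x),3)$;
   - otherwise discard $x$.

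   Let $g_\ell$ be the weak learner's output on the first $m-1$ examples kept. If too few are kept, let $g_\ell=-1$.
4. Output the hypothesis that is the majority of the $g_\ell(\psi(x))$ on $H$, is $1$ on $Z$, and is $-1$ elsewhere.

The weak learner rests on a procedure FIT. Its parameters are $\alpha=1/16$ and
$$\tau=\frac{4N}{\alpha m},\quad\eta=\frac\alpha{2\tau},\quad\beta=\frac{\alpha^2}{8\tau m},\quad T=\Big\lceil\frac9{2\alpha\beta}\Big\rceil,\quad\Lambda=\frac{T\tau}{\alpha m},$$
$$\lambda=\frac{4\ln(2m)}\alpha,\qquad s=\frac{48}\alpha\ln\frac{72m}{\alpha^2}.$$
Here $T=O(N)$ and $\Lambda=O(\tau^2)$. So we can choose $m=O(N\log^2N)$ such that
$$6\lambda\sqrt{\Lambda+\tau^2}\le\frac1{2s}.\tag{4}$$

FIT receives nonzero points $x_1,\dots,x_m\in\mathbb Q^N$ and labels $y\in[-3,3]^m$. It starts from $h_1=0\in\mathbb R^m$ and does the following for $t=1,\dots,T$.

- (a) Let $S_t$ be the set of indices $i$ with $|h_{t,i}|\le1-\alpha$ whose *charge* $\sum_{t'<t}p_{t',i}^2$ is at most $\Lambda$.
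- (b) If $|S_t|<\alpha m$, the round is *idle* and $p_t=0$. Otherwise, obtain $\Pi_t$ from Lemma 3 applied to $S_t$. Choose $p_t$ among the $2m$ columns $p$ of $\Pi_t$ and $-\Pi_t$, with probability proportional to $\exp(\lambda\,p\cdot(y-h_t))$.
- (c) Put $f_t=h_t+\eta p_t$ and $h_{t+1}=(1-\beta)f_t$.

It returns $\bar f=\frac1T\sum_tf_t$.

**Outline of proof.** The filtered labels are noisy, but their means agree with a halfspace. As long as the noise looks unbiased, some column of $\pm\Pi_t$ reduces $\|y-h_t\|^2$ by about $m/N$. The difficulty is that all $O(N)$ rounds use the same labels. Lemmas 6 and 7 show that the charges prevent the choices from revealing much about any one label, so the noise stays nearly unbiased. Lemma 8 turns this into a weak learner, and Theorem 3 analyzes the filter.

We begin with three facts about FIT. The vector $p_t$ is supported on $S_t$, and Lemma 3 gives $\|p_t\|_2^2\le\tau$ and $\|p_t\|_\infty\le\tau$. It follows that $f_t\in[-1,1]^m$ and that no charge ever exceeds $\Lambda+\tau^2$. Also, the charges sum to at most $T\tau$, so at most $\alpha m$ of them exceed $\Lambda$.

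Fix the points. The *transcript* $\omega$ is the sequence of choices made in (b), and $P_y$ is its law. The transcript determines every $h_t$, $S_t$ and $\Pi_t$.

**Lemma 6.** *If $y$ and $y'$ differ in one coordinate and $0<r\le s$, then*
$$\sum_\omega P_{y'}(\omega)^rP_y(\omega)^{1-r}\le e^{r^2/(4s^2)}.$$
*In particular, $\|P_y-P_{y'}\|_1\le2/s$.*

*Proof.* Let $i$ be that coordinate, and put $X_t=\lambda(y_i'-y_i)p_{t,i}$. By (4), $\sum_tX_t^2\le1/(4s^2)$ on every transcript. Let $\mathbb E_t$ denote expectation under $P_y$ given the rounds before $t$. Then
$$\frac{P_{y'}(\omega)}{P_y(\omega)}=\prod_t\frac{e^{X_t}}{\mathbb E_te^{X_t}}.$$
Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, Jensen's inequality gives
$$\mathbb E_te^{rX_t-r^2X_t^2}\le1+r\,\mathbb E_tX_t\le e^{r\mathbb E_tX_t}\le(\mathbb E_te^{X_t})^r.$$
Hence $(P_{y'}/P_y)^r\exp(-r^2\sum_tX_t^2)$ has expectation at most $1$ under $P_y$. This proves the first claim. Taking $r=2$ and using Cauchy–Schwarz gives $\|P_y-P_{y'}\|_1^2\le e^{1/s^2}-1\le4/s^2$. □

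**Lemma 7.** *Let the $y_i$ be independent and finitely supported, with means $\mu_i$. If $z\in\mathbb R^m$ is a function of the transcript and $\|z\|_1\le1$, then*
$$|\mathbb E[z\cdot(y-\mu)]|\le\tfrac\alpha4\,\mathbb E\|z\|_1+\tfrac{\alpha^2}4.$$

*Proof.* Fix $i$ and condition on the other labels. Let $\nu$ be the law of $y_i$, let $Q_j$ be the law of the transcript when $y_i=j$, and let $Q=\sum_j\nu(j)Q_j$. Given $\omega$, the law of $y_i$ is $\nu(j)R_j$, where $R_j=Q_j(\omega)/Q(\omega)$. Its total variation distance $d_i$ from $\nu$ satisfies $1+d_i=\sum_j\nu(j)\max\{1,R_j\}$. By convexity,
$$(1+d_i)^s\le1+\sum_j\nu(j)R_j^s.$$
The convexity of $q\mapsto q^{1-s}$ and Lemma 6 give
$$\mathbb E_QR_j^s\le\sum_{j'}\nu(j')\sum_\omega Q_j(\omega)^sQ_{j'}(\omega)^{1-s}\le2.$$
Thus $\mathbb E(1+d_i)^s\le3$, and $\Pr(d_i>\alpha/24)\le3e^{-s\alpha/48}=\alpha^2/(24m)$.

Given $\omega$ and the other labels, the mean of $y_i$ is within $6d_i$ of $\mu_i$. Therefore
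$$|\mathbb E[z_i(y_i-\mu_i)]|\le\mathbb E[6d_i|z_i|]\le\tfrac\alpha4\mathbb E|z_i|+\tfrac{\alpha^2}{4m}.$$
Summing over $i$ completes the proof. □

**Lemma 8.** *Let $(x,y)$ have a finitely supported distribution on $\mathbb Q^N\times[-3,3]$. Suppose that some $w$ satisfies $w\cdot x\ne0$ and $\mathrm{sgn}(w\cdot x)\,\mathbb E[y\mid x]\ge1$ on the support. From $m-1$ examples one can construct a $\pm1$-valued function $g$, computable in polynomial time, with $\mathbb E[y\,g(x)]\ge1/2$. The expectation is over the construction and a fresh example.*

*Proof.* First consider running FIT on $m$ examples. Condition on the points, so that the labels are independent, with mean vector $\mu$. Let $I_t$ be $0$ if round $t$ is idle and $1$ otherwise. If $I_t=1$, let $z_t$ be the vector $(a_i\,w\cdot x_i)_i$ of Lemma 3, scaled so that $\|z_t\|_1=1$. If $I_t=0$, let $z_t=0$.

Since $|h_{t,i}|\le1-\alpha$ on $S_t$, we have $z_t\cdot(\mu-h_t)\ge\alpha I_t$. When $I_t=1$ we have $\Pi_tz_t=z_t$, so the best score $p\cdot(y-h_t)$ available in (b) is
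$$\|\Pi_t(y-h_t)\|_\infty\ge z_t\cdot(y-h_t).$$
The expected score of the sampled column is at least the best score minus $\ln(2m)/\lambda=\alpha/4$, because the choice has entropy at most $\ln(2m)$. By Lemma 7,
$$\mathbb E[p_t\cdot(y-h_t)]\ge\tfrac\alpha2\,\mathbb EI_t-\tfrac{\alpha^2}4.$$
Together with $\|p_t\|^2\le\tau I_t$, this gives
$$\mathbb E\big[\|y-h_t\|^2-\|y-f_t\|^2\big]\ge\frac{\alpha^2}{4\tau}(\mathbb EI_t-\alpha)=2\beta m(\mathbb EI_t-\alpha).\tag{5}$$
The second half of (c) satisfies
$$\|y-f_t\|^2-\|y-h_{t+1}\|^2\ge2\beta(\|f_t\|^2-y\cdot f_t)-\beta^2m.\tag{6}$$
In an idle round, at least $(1-2\alpha)m$ coordinates of $f_t=h_t$ exceed $1-\alpha$ in absolute value. So $mI_t+\|f_t\|^2\ge(1-4\alpha)m$ in every round. Adding (5) and (6) over all rounds, we obtain
$$9m\ge\mathbb E\|y\|^2\ge2\beta T\big((1-5\alpha-\beta/2)m-\mathbb E[y\cdot\bar f]\big).$$
Since $2\beta T\ge9/\alpha$, we conclude that $\mathbb E[y\cdot\bar f]\ge(1-7\alpha)m$.

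Now we define $g$. Fix the $m-1$ examples, a uniform index $i\in\{1,\dots,m\}$, a uniform threshold $\vartheta\in[-1,1]$, and random bits for FIT. To evaluate $g(x)$, insert $(x,0)$ at position $i$, run FIT, and return $\mathrm{sgn}(\bar f_i-\vartheta)$. The average of this value over $\vartheta$ is $\bar f_i$. By Lemma 6, using the label $0$ in place of the true label changes the mean of $\bar f_i$ by at most $2/s$. Hence
$$\mathbb E[y\,g(x)]\ge1-7\alpha-6/s\ge\tfrac12+\tfrac\alpha2.$$
The slack allows all random choices to be made with polynomially many bits. □

**Theorem 3.** *Under any symmetric distribution, intersections of two origin-centered halfspaces are PAC learnable in polynomial time from*
$$O\Big(\frac{n^2}\varepsilon\log^2n\,\log^2\frac1\varepsilon\,\log\frac1\delta\Big)$$
*examples.*

*Proof.* The vectors $u$ and $v$ are feasible in step 2. So a positive example with $a\cdot x=0$ has $u\cdot x=v\cdot x=0$, and therefore $Z\subseteq C$. The error outside $H$ is thus $\rho=\Pr(C\setminus(H\cup Z))$. Halfspaces and subspaces each have VC dimension at most $n$, so the sets $C\setminus(H\cup Z)$ form a class of VC dimension $O(n)$. The set chosen in step 2 misses the sample, and Theorem 1 gives $\mathbb E\rho\le\varepsilon'$.

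Next we check that the filtered examples satisfy the hypothesis of Lemma 8. We have $C\cup-C=\{x:(u\cdot x)(v\cdot x)\ge0\}$. The support is finite, so adding a small positive constant to this product gives a function $w\cdot\psi(x)$ that is positive on $C\cup-C$ and negative on the rest of the support. Each filtered point equals $\psi(x)$ for exactly one $x\in H$.

- If $-x\notin C$, its label is always $c(x)$, which is the sign of $w\cdot\psi(x)$.
- If $-x\in C$, then $w\cdot\psi(x)>0$. By symmetry, $-x$ is drawn as often as $x$, and it is always kept with label $3$. So the mean label is at least $(3-1)/2=1$.

Since $\phi_{\ell-1}(j)=\frac34\phi_\ell(j+1)+\frac14\phi_\ell(j-1)$, we have
$$\phi_\ell(J_\ell)-\phi_{\ell-1}(J_{\ell-1})=\tfrac12W_\ell(x)\big(\tfrac12-c(x)g_\ell(\psi(x))\big).\tag{7}$$
We bound the expected integral of (7) over $H$, given step 2 and the earlier rounds. Let $q=\mathbb E[W_\ell\mathbf 1_H]$ and $\rho'=\Pr(C\cap-H)\le\rho$. An example is kept with probability $q+\rho'$. Conditioned on enough examples being kept, Lemma 8 gives
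$$\mathbb E[W_\ell\,c\,g_\ell\mathbf 1_H]+3\rho'\ge\tfrac12(q+\rho'),$$
so the expected integral is at most $3\rho/2$.

If too few are kept, the integral is at most $q$. When $q>\varepsilon'$, Chebyshev's inequality bounds the probability of this event by $2\varepsilon'/(mq)$. So this event contributes at most $\varepsilon'$, whatever the value of $q$.

If the majority vote errs at $x\in H$, then $\phi_k(J_k(x))=1$. By Hoeffding's inequality, $\phi_0(0)\le e^{-k/8}\le\varepsilon/8$. Summing (7), we find that the expected error is at most
$$\mathbb E\rho+\varepsilon/8+k\big(\varepsilon'+\tfrac32\mathbb E\rho\big)\le\varepsilon/8+4k\varepsilon'=\varepsilon/4.$$
So the error is at most $\varepsilon/2$ with probability $1/2$. The algorithm draws $O(k^2m/\varepsilon)$ examples, and Section 2.1 completes the proof. □

## 5 A Quadratic Lower Bound

Let $d=n-1$ and $\sigma=1/d$. For a unit vector $b\in\mathbb R^d$, let $\mathcal M_b$ be the equal mixture of the two Gaussians
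$$N\big(\pm\sqrt{1-\sigma^2}\,b,\ I-(1-\sigma^2)bb^T\big).$$

**Assumption 1.** *For every constant $\theta>0$, no polynomial-time test with error probability $o(1)$ distinguishes $d^{2-\theta}$ samples of $N(0,I)$ from $d^{2-\theta}$ samples of $\mathcal M_b$, where $b$ is uniformly random.*

This is the detection version of a conjecture of Davis, Díaz and Wang [9], and it is supported by lower bounds for low-degree polynomials [20]. The lattice algorithm of [25] does not contradict it, since that algorithm needs exponentially small $\sigma$.

Let $\gamma=1/(10\sqrt d)$. We convert a point $z\in\mathbb R^d$ into a labeled example as follows.

1. Choose independent uniform signs $r$ and $r'$.
2. Let $z'$ be $e^{-r\gamma}z$, with each coordinate clipped to $[-d,d]$ and rounded to a multiple of $d^{-2}$.
3. Output $x=r'\cdot(1,z')\in\mathbb R^n$, labeled positive exactly when $r=r'=1$.

The law of $x$ is symmetric. Let $C_b=H_{(1,b)}\cap H_{(1,-b)}=\{(x_0,x'):|b\cdot x'|\le x_0\}$.

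**Lemma 9.** *If $z\sim\mathcal M_b$, the label agrees with $C_b$ except with probability $e^{-\Omega(d)}$. If $z\sim N(0,I)$, every hypothesis has error at least $1/5$.*

*Proof.* Under $\mathcal M_b$, except with probability $e^{-\Omega(d)}$, nothing is clipped and $|b\cdot z|$ is within $\gamma/4$ of $1$. Rounding changes $b\cdot z'$ by at most $d^{-3/2}$. So, for large $d$, we have $|b\cdot z'|\le1$ exactly when $r=1$. Points with $r'=-1$ are never in $C_b$.

Under $N(0,I)$, the laws of $e^{-\gamma}z$ and $e^\gamma z$ have relative entropy $\frac d2(e^{-4\gamma}-1+4\gamma)\le4d\gamma^2=0.04$. By Pinsker's inequality, their total variation distance is below $0.15$. Any hypothesis therefore errs with probability at least $0.85/2$ given $r'=1$. □

A *statistical query* of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of a labeled example to within $\tau$. This is the accuracy provided by about $1/\tau^2$ examples.

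**Theorem 4.** *Fix $0<\theta\le1/2$. Consider algorithms that learn intersections of two origin-centered halfspaces under all symmetric distributions, with success probability $1/2$.*

*(a) A statistical query algorithm that reaches error $1/16$ with tolerance $n^{-1+\theta}$ makes $2^{\Omega(n^\theta)}$ queries.*

*(b) Let $\varepsilon(n)$ be efficiently computable, with $n^{-O(1)}\le\varepsilon\le1/16$. Under Assumption 1, no polynomial-time algorithm reaches error $\varepsilon$ from $n^{2-\theta}/\varepsilon$ examples, whatever polynomial-time evaluable hypotheses it uses.*

*Proof.* (a) We use the moment argument of [8]. Let $h_j$ be the orthonormal Hermite polynomials. The density of $\mathcal M_b$ relative to $N(0,I)$ is $1+D_b$, where
$$D_b(z)=\sum_{j\ge1}\nu_jh_j(b\cdot z),\qquad\nu_j=(1-\sigma^2)^{j/2}\,\frac{h_j(1)+h_j(-1)}2.$$
Here $\nu_1=\nu_2=\nu_3=0$. Cramér's inequality $|h_j(x)|\le1.09e^{x^2/4}$ gives $\nu_j^2\le2(1-\sigma^2)^j$. So the Gaussian inner product $\langle D_b,D_{b'}\rangle=\sum_j\nu_j^2(b\cdot b')^j$ always lies in $[0,2d^2]$, and is at most $4(b\cdot b')^4$ when $|b\cdot b'|\le1/2$.

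Let $p$ be the largest even integer below $n^\theta/20$. For independent uniform $b,b'$, we have $\mathbb E(b\cdot b')^{4p}\le(4p/d)^{2p}$ and $\Pr(|b\cdot b'|>1/2)\le2e^{-d/8}$. For any function $\varphi$ with $|\varphi|\le1$ and large $d$, Cauchy–Schwarz gives
$$\mathbb E_b\langle\varphi,D_b\rangle^p=\langle\varphi^{\otimes p},\mathbb E_bD_b^{\otimes p}\rangle\le\big(\mathbb E\langle D_b,D_{b'}\rangle^p\big)^{1/2}\le2(8p/d)^p.$$
Hence $|\langle\varphi,D_b\rangle|\le16p/d$, except with probability $2^{1-p}$ over $b$.

A query about converted examples is such a function $\varphi$ of $z$, after averaging over $r$ and $r'$. So is the error of a hypothesis. Answer each of the algorithm's $Q$ queries with its value under $N(0,I)$. Its queries and its output are then independent of $b$. With probability at least $1-(Q+1)2^{1-p}$, Lemma 9 shows that all the answers are valid for the target $C_b$ and that the output has error at least $1/5-o(1)$. Therefore $Q\ge2^{p-2}-1$.

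(b) Given such a learner, we build a test. With probability $16\varepsilon$, answer a request for an example by converting a fresh sample $z$. Otherwise, return $r'\cdot(1,0)$ with label $r'$, for a uniform sign $r'$. The resulting distribution is symmetric, and the added examples agree with every $C_b$. Stop the learner if it exceeds its time bound or uses more than $32n^{2-\theta}$ samples $z$. The latter has probability $e^{-\Omega(n)}$.

Run the learner $\lceil\log n\rceil$ times, and test each hypothesis on $n$ fresh converted examples. Report a mixture if some hypothesis has empirical error below $1/8$.

Under $\mathcal M_b$, each run yields, with probability at least $1/2-o(1)$, a hypothesis whose error on converted examples is at most $1/16+o(1)$. Under $N(0,I)$, every hypothesis has error at least $1/5$ on them. So the test errs with probability $o(1)$. It uses $O(n^{2-\theta}\log n)\le d^{2-\theta/2}$ samples, contradicting Assumption 1. □

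Both of our algorithms use more than the three-halfspace inequality of [17]. For the class of all distributions satisfying that inequality, Theorem 4 still applies, but we do not know whether the right exponent is 2, 3, or something between.
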